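# Verification of Test-Free Belief Programs Is Undecidable with One Boolean Fluent

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Lakemeyer proved that verifying belief programs is undecidable when either the effects or the likelihoods of actions may depend on the state. They asked what happens when both are context-free. We show that the problem remains undecidable if context-free effects are understood in Reiter's sense, so that an outcome of an action may leave a fluent unchanged. One Boolean fluent suffices, with no sensing, a fixed program without tests, and the fixed property that a degree of belief is never exactly 1/2. The only input is the rational initial belief. The same restrictions can be imposed on both earlier undecidability theorems.

The proof shows that exact reachability is undecidable for a fixed finite set of affine contractions of the rational line, applied in any order. Under the narrower reading in which all outcomes of an action overwrite the same fluents, we prove decidability for sensing-free programs with rational data and threshold conditions on beliefs.

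## 1 Introduction

Belief programs (Belle and Levesque 2015) bring the GOLOG style of high-level control (Levesque et al. 1997) to agents with noisy actuators and sensors. Liu and Lakemeyer (2022; journal version 2025) gave these programs a modal semantics and studied the verification of their temporal properties. Our references to their definitions and theorems follow the 2022 version.

Suppose that a robot operates a valve it cannot see. The fluent $h$ is 1 if the valve is open and 0 otherwise. Command $\varrho_i$ opens the valve with probability $\mu_i$, has no effect with probability $\lambda_i$, and closes it otherwise. The robot issues commands in any order:

$$\delta_{\mathrm{loop}}=(\varrho_1\mid\cdots\mid\varrho_m)^*.$$

We would like to verify the following property.

**P:** The robot never believes with degree exactly $1/2$ that the valve is open.

The known undecidability results do not cover this example. They simulate a probabilistic automaton, using one fluent value for each of its states. The transitions go either into state-dependent likelihoods (their Theorem 1) or into state-dependent effects (their Theorem 2). The case with neither dependence was left open, and our example has, in addition, only two states and no tests.

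We prove that, for one fixed list of commands, no algorithm decides **P** from the robot's initial belief. The number of world states is optimal, since with one state the belief cannot change. The main difficulty is that the program has no control structure with which to organize a simulation. We reduce from Hilbert's tenth problem and let the denominator of the degree of belief certify which commands were issued, and in what order.

Sections 2 and 3 recall the logic and the verification problem. Section 4 proves undecidability, and Section 5 treats the narrower reading of context-freeness. Sections 6 and 7 discuss earlier work and remaining questions.

## 2 Logical Foundation

### 2.1 The Logic

We need only a small part of the logic $\mathcal{DS}_p$ (Liu and Feng 2021). Fluents are nullary, and an expression is *rigid* if it mentions no fluent. The formulas $[a]\alpha$ and $\Box\alpha$ state that $\alpha$ holds after action $a$ and after every action sequence, respectively. The formula $\boldsymbol B(\alpha:r)$ states that $\alpha$ has degree of belief $r$.

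A knowledge base (KB) has the form $\boldsymbol O(\boldsymbol B^f\wedge\Sigma')$. It says that all the agent believes is a finitely supported distribution $f$ over fluent values and an action theory $\Sigma'$.

### 2.2 Basic Action Theories and Projection

A basic action theory (BAT) contains a successor state axiom (SSA) for each fluent, a likelihood axiom (LA), and an axiom for observational indistinguishability. A stochastic action has parameters chosen by nature. The agent cannot distinguish these *outcomes*, and only finitely many have positive likelihood.

**Definition 1.** An LA is *context-free* if its right-hand side is rigid. An SSA is *context-free* (Reiter 2001) if it has the form

$$\Box[a]h=u\ \equiv\ \gamma(a,u)\ \vee\ \bigl(h=u\wedge\neg\exists u'.\gamma(a,u')\bigr)\tag{1}$$

with $\gamma$ rigid. It is *overwriting* if, in addition, each action symbol either never affects $h$ or always assigns to $h$ a rigid term in its parameters.

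Liu and Lakemeyer take context-freeness from Reiter, but then use a normal form in which the SSAs are overwriting. The difference affects the answer to their question, so we treat both readings. In their *local-effect* normal form, an action assigns one of its parameters to $h$, and a condition on the state selects that parameter.

We use their statement of progression (Section 2.2 of their paper). After a stochastic action, the new distribution $f'(\vec u)$ is the sum, over all states $\vec u'$ and all outcomes leading from $\vec u'$ to $\vec u$, of $f(\vec u')$ times the likelihood of the outcome in $\vec u'$. In particular, $f'$ does not depend on which outcome occurred.

## 3 The Verification Framework

### 3.1 Belief Programs

A *primitive program* $\varrho$ is an action with nature's parameters omitted. Program expressions are built from primitive programs and tests on beliefs by sequence, choice and iteration. A belief program consists of an expression, an initial theory $\Sigma_0$, a BAT $\Sigma$ and a KB. Two reserved fluents record termination and failure, and we do not count them.

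Every model induces a Markov decision process. Its states, called *configurations*, pair an action history with a remaining program. So that transition probabilities sum to one, we assume throughout that a configuration and a primitive program determine the remaining program. This holds for $\delta_{\mathrm{loop}}$.

A policy selects an available move in each configuration. It is *proper* if its choice depends only on the progressed KB.

### 3.2 Temporal Properties

Properties are PCTL formulas whose atoms describe current beliefs. The formula $\mathbf P_I[\Psi]$ requires the probability of the path formula $\Psi$ to lie in the interval $I$ under every proper policy. The *verification problem* asks whether a property is *valid*, that is, true at the initial configuration in every model of the program. Property **P** is

$$\Phi=\mathbf P_{=0}\bigl[\mathbf F\,\boldsymbol B(h=1:\tfrac12)\bigr].$$

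## 4 Undecidability

Table 1 compares the results.

| # | LA | SSAs | Liu and Lakemeyer (2022) | This paper |
|---|---|---|---|---|
| 1 | arbitrary | overwriting | undecidable | undecidable† |
| 2 | context-free | local-effect | undecidable | undecidable† |
| 3a | context-free | context-free | open | undecidable† |
| 3b | context-free | overwriting | open | decidable under the assumptions of Theorem 3 |

*Table 1: † means one Boolean fluent, no sensing, and a fixed BAT, test-free expression and property.*

**Theorem 1.** *There is a fixed BAT $\Sigma$ with one fluent $h$ taking values in $\{0,1\}$, no sensing, a context-free SSA, and a context-free LA with rational likelihoods, for which the following holds. For rational $b\in[0,1]$, let $\mathcal P_b$ have the expression $\delta_{\mathrm{loop}}$, the initial theory $\{h=0\}$, the actual and believed BAT $\Sigma$, and initial beliefs $b$ in $h=1$ and $1-b$ in $h=0$. Then*

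$$\{b:\Phi\text{ is valid in }\mathcal P_b\}$$

*is $\Pi^0_1$-complete.*

*The same holds with an overwriting SSA and a state-dependent LA, and with an SSA in local-effect normal form and a context-free LA.*

We derive this from a statement about numbers. A *contraction* is a map $\xi\mapsto\lambda\xi+\mu$ with rational *slope* $0<\lambda<1$ and rational *constant* $\mu$.

**Theorem 2.** *There are a finite set $\mathcal F$ of contractions, a rational $\xi_*$, and a computable sequence of rationals $\xi_\nu\in(0,1)$ such that*

$$\{\nu\in\mathbb N:\text{some finite composition of maps in }\mathcal F\text{ sends }\xi_\nu\text{ to }\xi_*\}$$

*is $\Sigma^0_1$-complete.*

*Proof of Theorem 1 from Theorem 2.* Change coordinates by $b=\frac12+\varepsilon(\xi-\xi_*)$. A map with slope $\lambda$ and constant $\mu$ keeps its slope and acquires the constant

$$\tfrac{1-\lambda}{2}+\varepsilon\bigl(\mu-(1-\lambda)\xi_*\bigr).$$

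For a small rational $\varepsilon>0$, all start points lie in $(0,1)$, and the maps become $b\mapsto\lambda_ib+\mu_i$ with $0<\mu_i<1-\lambda_i$. The target becomes $1/2$.

Introduce one stochastic action $\varrho_i(y)$ for each map, and use (1) with

$$\gamma(a,u)\ \equiv\ (u=0\vee u=1)\wedge\bigvee_i a=\varrho_i(u).$$

Give the outcomes $y=0,1,2$ the likelihoods $1-\lambda_i-\mu_i$, $\mu_i$ and $\lambda_i$. Outcome 2 leaves $h$ unchanged. By progression, $\varrho_i$ changes the belief in $h=1$ from $b$ to $\lambda_ib+\mu_i$.

If no composition sends $b$ to $1/2$, then no execution reaches that belief, and $\Phi$ is valid. Otherwise take a shortest such composition. The beliefs along it are pairwise distinct, so a proper policy can follow it. This policy reaches belief $1/2$ with probability one, and $\Phi$ is not valid. Hardness follows from Theorem 2. Membership in $\Pi^0_1$ follows by enumerating compositions.

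The other two kinds of BAT realize the same belief updates, so the same argument applies.

- *Overwriting SSA.* Let $\varrho_i(y)$ assign $y$ to $h$. Outcome 1 has likelihood $\mu_i+\lambda_i$ if $h=1$ and $\mu_i$ otherwise. Outcome 0 has the remaining likelihood.
- *Local-effect SSA.* Let $\varrho_i(y_0,y_1)$ assign $y_1$ if $h=1$ and $y_0$ otherwise. The outcomes $(0,0),(1,1),(0,1)$ have likelihoods $1-\lambda_i-\mu_i$, $\mu_i$ and $\lambda_i$. ∎

The first of these two variants is a two-state probabilistic automaton.

**Corollary 1.** *There is a fixed two-state probabilistic automaton with positive rational transition probabilities for which it is undecidable, given a rational start distribution, whether some word is accepted with probability exactly $1/2$.*

The rest of this section proves Theorem 2. We construct maps for which the denominator of the result certifies a solution of a Diophantine system. We then add maps that lead to $\xi_*$ exactly when the denominator is of the right kind.

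### 4.1 Arithmetic Preliminaries

For a prime $p$, let $v_p$ be the $p$-adic valuation on $\mathbb Q$, with $v_p(0)=\infty$. A rational is *$p$-integral* if its valuation is nonnegative, and a *$p$-unit* if its valuation is zero. The valuation of a sum is at least the minimum valuation of its summands, with equality if that minimum is attained only once.

Besides Dirichlet's theorem on primes in arithmetic progressions, we use three standard facts.

- **(F1)** Every computably enumerable set has the form $\{\nu:\exists\vec z\in\mathbb N^k.\ f(\nu,\vec z)=0\}$ for an integer polynomial $f$. This is the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993).
- **(F2)** If $p$ is odd and $v_p(\alpha-1)=1$, then modulo any $p^M$ the powers of $\alpha$ run through all residues congruent to 1 modulo $p$, with period $p^{M-1}$.
- **(F3)** The solutions in $\mathbb N$ of a finite system of integer linear equations and inequalities form a set $\mathcal B+\mathcal C^*$. Here $\mathcal B$ and $\mathcal C$ are finite sets of nonnegative integer vectors, and $\mathcal C^*$ is the set of finite sums from $\mathcal C$. This follows from Dickson's lemma, and the form is preserved by projection.

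Fix a $\Sigma^0_1$-complete set $\mathcal K$. Naming subterms in (F1) gives a system of linear equations and equations $z=xy$. Call

$$nc\le N\le(n+1)c\tag{2}$$

the *bracket constraint* on $(n,c,N)$. The equation $z=xy$ is equivalent to the two bracket constraints on $(x,y,z)$ and $(x,y,z+y)$. Hence there is a fixed system $\mathcal D$ of linear equations and $I$ bracket constraints, with a distinguished unknown, that has a solution in $\mathbb N$ giving this unknown the value $\nu$ if and only if $\nu\in\mathcal K$.

We shall check (2) by comparing a sum with the geometric series $1/(1-G)$. For this we use the polynomials

$$E=1-(1-G)U,$$

$$\Theta=(X-1)^4+P(Y-1)^4+P^2E^4-P^3U(1+E+E^2+E^3).$$

The next lemma moves the exponents of $X$ and $Y$ onto a convex curve. A linear form can then single out any one monomial.

**Lemma 1.** *There are a finite nonempty set $J$ of positive integers, an integer $D>0$, nonzero integers $\beta_j$, and $d_j,e_j,f_j\in\mathbb N$ for $j\in J$, with $e_j$ nondecreasing in $j$, such that*

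$$\sum_{j\in J}\beta_jP^{f_j}G^{d_j}U^{e_j}X^jY^{j^6}-D\,\Theta$$

*lies in the ideal $(X-1,Y-1)^6$ of $\mathbb Z[P,G,U,X,Y]$.*

*Proof.* The space $\mathbb Q[X,Y]/(X-1,Y-1)^6$ has the basis $(X-1)^a(Y-1)^b$ with $a+b\le5$. The coordinates of $X^jY^{j^6}$ are $\binom ja\binom{j^6}b$. As polynomials in $j$, these have pairwise distinct degrees $a+6b\le30$. A nonzero linear functional on the space therefore vanishes on $X^jY^{j^6}$ for at most 30 values of $j$. So any 31 of these monomials span the space.

Write $\Theta$ as a sum of monomials in $P,G,U$ with coefficients in $\mathbb Z[X,Y]$, ordered by nondecreasing degree in $U$. Give these summands successive intervals of 31 positive integers. Express each coefficient, modulo the ideal, through the monomials of its interval. Discard zero terms and clear denominators, including those in the expression witnessing membership in the ideal. Some term remains, since $\Theta$ is not in the ideal. ∎

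Put $K=1+\max J$, $H=K^6+1$ and $d=\max_jd_j$.

### 4.2 The Maps

For the $i$-th bracket constraint, take a fresh alphabet

$$A_i=\{\mathsf g,\mathsf m,\mathsf u,\mathsf x,\mathsf y\}\cup\{\mathsf t_j:j\in J\}$$

and a separator $\#_i$. Let $A$ be the set of all these letters. We speak of *block* $i$, and omit the index when discussing a single block.

For a vector $V$ of letter counts, $j\in J$ and $a\in A_i\cup\{0\}$, define

$$\varphi_{j,a}(V)=H\,(V_{\mathsf y}-6j^5V_{\mathsf x})-V_{\mathsf m}-V_a,\qquad V_0:=0.$$

We also apply $\varphi_{j,a}$ to words, through their letter counts.

**Slopes.** Each letter $a$ denotes a map $\xi\mapsto\lambda_a\xi+\mu_a$. Its slope is the product of the prime powers specified in Table 2.

| Prime | One for each | Exponent in the slope of a letter |
|---|---|---|
| $\pi$ | (single prime) | $1$ for every letter |
| $p$ | block | $-4$ for its $\mathsf g,\mathsf m$; $4$ for its $\mathsf x$ |
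| $o$ | block | $1$ for its $\mathsf u,\mathsf x,\mathsf y$; $-1$ for its $\mathsf m$ |
| $s_{j,a}$ | block $i$, $j\in J$, $a\in A_i\cup\{0\}$ | $K\varphi_{j,a}(a')$ for $a'\in A_i$ |
| $q_i$ | block $i$ | $1$ on $\bigcup_{i'\le i}(A_{i'}\cup\{\#_{i'}\})$; $-1$ on all other letters |
| $r_a$ | letter $a\in A$ | $-1$ for $a$ |
| $r$ | (single prime) | $0$ |

*Table 2: The primes. Unspecified exponents are zero.*

Choose these primes distinct, with none dividing $6D\prod_j\beta_j$, as follows.

1. Choose $p_1,\dots,p_I$.
2. Choose $\pi\equiv1+p_i\pmod{p_i^2}$ for all $i$.
3. Choose all remaining primes congruent to 1 modulo $\prod_ip_i^2$. Choose the $r_a$ last, so large that every $\lambda_a<1$.

Let $S$ be the set of primes chosen in step 3. In each block, let $\tau$ be the product of its primes $s_{j,a}$. Then

$$\lambda_{\mathsf u}\equiv\lambda_{\mathsf y}\equiv1+p,\qquad\lambda_{\mathsf g}\lambda_{\mathsf x}\equiv1+2p,\qquad\tau\equiv1\pmod{p^2}.\tag{3}$$

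**Constants.** The letters $\mathsf g,\mathsf u,\mathsf x,\mathsf y$ have constant zero. With $\omega=\pi^{K+d}$, put

$$\mu_{\mathsf m}=\omega Dp^3\lambda_{\mathsf m},\qquad
\mu_{\mathsf t_j}=\omega\beta_jp^{f_j}\tau^j\lambda_{\mathsf m}^{-d_j}\prod_{j'\in J,\ j'<j}\lambda_{\mathsf t_{j'}}^{-1}.$$

Choose an integer $C$ larger than $|v_s(\mu)|$ for all these nonzero constants $\mu$, in all blocks, and all $s\in S$. Finally, put

$$\mu_{\#_i}=q_i^{-C},\qquad\xi_\nu=\Bigl(6\,r^{\nu+1}\prod_{a\in A}r_a^C\Bigr)^{-1}.$$

All constants are integral at $2$, $3$ and $\pi$. The primes $p,o,s_{j,a}$ of block $i$ occur neither in $\xi_\nu$ nor in the slope or constant of any letter outside $A_i$.

For a word $w$, let $\lambda_w$ be the product of its slopes. Applying $w$ from left to right to $\xi_\nu$ gives

$$[w]_\nu=\xi_\nu\lambda_w+\sum_{w=w'aw''}\mu_a\lambda_{w''}.\tag{4}$$

We call the nonzero summands *terms*, and the first one the *start term*.

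### 4.3 What the Denominator Certifies

We define a fixed linear system $\mathcal L$ over $\mathbb N$. Its unknowns are those of $\mathcal D$, numbers $k_s\ge1$ for $s\in S$, numbers $\ell_a$ for $a\in A$, and three numbers $T_1,T_2,T_3$ for each block.

In a block whose bracket constraint is on $(n,c,N)$, let $V^j$ be the following vector, which is affine in the unknowns:

| $\mathsf g$ | $\mathsf m$ | $\mathsf u$ | $\mathsf x$ | $\mathsf y$ | $\mathsf t_{j'}$ |
|---|---|---|---|---|---|
| $N+jT_1-d_jc$ | $n+1$ | $e_jT_3$ | $jT_1$ | $j^6T_2$ | $1$ if $j'<j$, else $0$ |

The system consists of the linear equations of $\mathcal D$ and the following conditions, for all blocks and all applicable $a,j$.

- **(L1)** $k_r-1$ equals the distinguished unknown of $\mathcal D$, and $k_{r_a}=C+\ell_a$.
- **(L2)** $\ell_{\#_i}=\ell_{\mathsf t_j}=1$, $\ \ell_{\mathsf m}=n+1$, and $\ell_{\mathsf x}=\ell_{\mathsf g}+\ell_{\mathsf m}$.
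- **(L3)** $k_{q_i}=C+\sum_{a:\ v_{q_i}(\lambda_a)=-1}\ell_a$.
- **(L4)** $k_o=n+1$.
- **(L5)** For $s=s_{j,a}$: $\ -k_s=v_s(\mu_{\mathsf t_j})+K\varphi_{j,a}(V^j)$ and $-k_s<K\varphi_{j,a}(\ell)$.

Let $L$ be the projection of the solution set onto $(k_s)_{s\in S}$.

**Definition 2.** A word $w\in A^*$ is a *certificate* for $\nu$ if $(-v_s([w]_\nu))_{s\in S}\in L$ and $[w]_\nu$ is $p_i$-integral for every $i$.

A word is *well-formed* for an assignment satisfying (L2) if:

1. its letter counts are $\ell$, and it equals $w_1\#_1\cdots w_I\#_I$ with $w_i\in A_i^*$;
2. within each $w_i$, no $\mathsf u$, $\mathsf x$ or $\mathsf y$ occurs after an $\mathsf m$;
3. within each $w_i$, the part after $\mathsf t_j$ has letter counts $V^j$.

**Lemma 2.** *Suppose a solution of $\mathcal L$ has $k_s=-v_s([w]_\nu)$ for all $s\in S$. Then its distinguished unknown equals $\nu$, and $w$ is well-formed for it.*

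*Proof.* *Counts.* At $r$ and at each $r_a$, no slope has positive valuation, and $\xi_\nu$ has smaller valuation than every constant. The start term is therefore the unique term of least valuation. Thus $k_r=\nu+1$, and $k_{r_a}-C$ is the number of occurrences of $a$. By (L1), the distinguished unknown is $\nu$ and the letter counts are $\ell$.

*Blocks.* Let $\ell^-$ be the sum in (L3). Every suffix $w''$ has $v_{q_i}(\lambda_{w''})\ge-\ell^-$. Equality holds only if $w''$ consists of exactly the occurrences of letters with exponent $-1$. Both $\xi_\nu$ and all constants other than $\mu_{\#_i}$ have valuation greater than $-C$. So (L3) forces equality for the suffix after $\#_i$. Applying this for every $i$ gives item 1.

*Order.* At the prime $o$ of a block, $\mu_{\mathsf m}$ has valuation $-1$, while $\xi_\nu$ and all other constants are integral. There are $n+1$ occurrences of $\mathsf m$, so every term has valuation at least $-(n+1)$. By (L4), some term attains this bound.

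If it is the term of an $\mathsf m$, that occurrence must be the first, and no $\mathsf u,\mathsf x,\mathsf y$ follows it. Any other such term must be followed by all occurrences of $\mathsf m$ and by no $\mathsf u,\mathsf x,\mathsf y$. Either case gives item 2.

*Positions.* Fix $s=s_{j,a}$ in block $i$. Terms after $w_i$ have valuation at least 0. Terms before $w_i$, including the start term, have valuation at least $K\varphi_{j,a}(\ell)$. Both bounds exceed $-k_s$. Hence the terms from $w_i$ have a sum of valuation $-k_s$.

These terms have pairwise distinct valuations. The term of $\mathsf t_{j'}$ has valuation congruent to $j'$ modulo $K$, because of the factor $\tau^{j'}$. The terms of $\mathsf m$ have valuations congruent to 0. By item 2, only letters $\mathsf g$ and $\mathsf t_{j'}$ lie between consecutive occurrences of $\mathsf m$. The form $\varphi_{j,a}$ is nonpositive on those letters and negative on $\mathsf m$, so the valuations of the $\mathsf m$-terms strictly increase from left to right.

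Consequently one term from $w_i$ has valuation exactly $-k_s$. By (L5), $-k_s\equiv j\pmod K$, so it is the term of $\mathsf t_j$. If $V$ counts the letters after $\mathsf t_j$ in $w_i$, then (L5) gives $\varphi_{j,a}(V)=\varphi_{j,a}(V^j)$. Subtracting this from the same equation for $a=0$ gives $V_a=V^j_a$. This proves item 3. ∎

### 4.4 Multiplication

Fix a block of a well-formed word, and put

$$G=(\lambda_{\mathsf m}\lambda_{\mathsf g}^c)^{-1},\qquad X=\tau(\lambda_{\mathsf g}\lambda_{\mathsf x})^{T_1},\qquad Y=\lambda_{\mathsf y}^{T_2},\qquad U=\lambda_{\mathsf u}^{T_3}.$$

Let $E=1-(1-G)U$ and $M=N+n+1$. Then $v_p(G)=4(c+1)$, and $X,Y,U\equiv1\pmod p$ by (3).

Number the occurrences of $\mathsf m$ by $l=0,\dots,n$. Let $N_l$ be $N$ minus the number of letters $\mathsf g$ after occurrence $l$. These integers satisfy $N_0\le\dots\le N_n\le N$.

**Lemma 3.** *For a well-formed word $w$, the number $[w]_\nu$ is $p$-integral if and only if both of the following hold:*

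*(a) $N_l=lc$ for $l=0,\dots,n$, and $N\le(n+1)c$;*

*(b) each of $X-1$, $Y-1$ and $E$ has $p$-adic valuation at least $M$.*

*Proof.* By (L2), $\lambda_{w_i}$ is a $p$-unit. Hence all terms from outside $w_i$ are $p$-integral. The slopes after $w_i$ are $p$-units. It therefore suffices to consider the value $W$ obtained by applying $w_i$ to 0.

Put $\Lambda=\lambda_{\mathsf g}^N\lambda_{\mathsf m}^{n+1}$, so that $v_p(\Lambda)=-4M$. By the definitions of $V^j$ and $\mu_{\mathsf t_j}$, the letter $\mathsf t_j$ contributes

$$\omega\Lambda\,\beta_jp^{f_j}G^{d_j}U^{e_j}X^jY^{j^6}$$

to $W$. Every $\mathsf t_j$ precedes all occurrences of $\mathsf m$, so only $\mathsf g$ and $\mathsf m$ can follow an $\mathsf m$. Occurrence $l$ thus contributes $\omega\Lambda Dp^3\lambda_{\mathsf m}^{-l}\lambda_{\mathsf g}^{-N_l}$. Define

$$R=\sum_{l=0}^n\lambda_{\mathsf m}^{-l}\lambda_{\mathsf g}^{-N_l}-\frac1{1-G}.$$

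Apply Lemma 1 with $P=p$, together with the identity $U(1+E+E^2+E^3)=(1-E^4)/(1-G)$. This gives

$$\frac W{\omega\Lambda D}=(X-1)^4+p(Y-1)^4+p^2\Bigl(1+\frac p{1-G}\Bigr)E^4+p^3R+\Delta,\tag{5}$$

where $v_p(\Delta)\ge6\kappa$ for $\kappa=\min\{v_p(X-1),v_p(Y-1)\}\ge1$.

We compute $v_p(R)$. Suppose that $N_l\ne lc$ for some $l\le n$, and take the least such $l$. The earlier summands are $1,G,\dots,G^{l-1}$, so

$$R=\sum_{l'=l}^n\lambda_{\mathsf m}^{-l'}\lambda_{\mathsf g}^{-N_{l'}}-\frac{G^l}{1-G}.$$

The sum has valuation $4(l+N_l)$, since $l'+N_{l'}$ strictly increases. The fraction has the different valuation $4(l+lc)$. Hence

$$v_p(R)=4\bigl(l+\min\{N_l,lc\}\bigr)\le4(M-1).\tag{6}$$

If instead $N_l=lc$ for all $l$, then $R=-G^{n+1}/(1-G)$ and

$$v_p(R)=4(n+1)(c+1).\tag{7}$$

In both cases $v_p(R)$ is a multiple of 4. The first four summands of (5), when nonzero, therefore have valuations congruent to $0,1,2,3$ modulo 4.

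The error $\Delta$ does not affect the minimum. If $\kappa=\infty$, then $\Delta=0$. Otherwise one of the first two summands has valuation at most $4\kappa+1<6\kappa$. So the valuation of (5) is the least valuation of its first four summands.

Thus $W$ is $p$-integral exactly when all four have valuation at least $4M$. For the first three, this is (b). For the fourth, it is (a), by (6) and (7). ∎

**Lemma 4.** *A number $\nu$ has a certificate if and only if $\nu\in\mathcal K$.*

*Proof.* Let $w$ be a certificate, and take a corresponding solution of $\mathcal L$. By Lemmas 2 and 3, each block satisfies $nc=N_n\le N\le(n+1)c$. The solution therefore satisfies $\mathcal D$ with distinguished value $\nu$, and $\nu\in\mathcal K$.

Conversely, take a solution of $\mathcal D$ with distinguished value $\nu$. We construct each block separately.

*Parameters.* By (3) and (F2), there is $T_3$ with $U\equiv(1-G)^{-1}\pmod{p^M}$. For every positive integer $T$ there are likewise $T_1,T_2\in[T,T+p^M)$ with $X\equiv Y\equiv1\pmod{p^M}$. These choices give condition (b). We shall take $T$ large, and $O(1)$ denotes a quantity bounded independently of $T$.

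*The word.* Let the block end with

$$\mathsf m\,(\mathsf g^c\mathsf m)^n\,\mathsf g^{N-nc}.\tag{8}$$

Before this ending, place the $\mathsf t_j$ in decreasing order of $j$. Insert letters $\mathsf g,\mathsf u,\mathsf x,\mathsf y$ before (8) so that the part after each $\mathsf t_j$ has counts $V^j$. This is possible for $T>dc$: these four coordinates of $V^j$ are then nondecreasing in $j$, and are at least the corresponding counts in (8). Finally, pad the front of the block to obtain the totals

$$\ell_{\mathsf g}=N+KT_1,\qquad\ell_{\mathsf x}=M+KT_1,\qquad\ell_{\mathsf y}=K^6T_2,\qquad\ell_{\mathsf u}=T_3\max_je_j.$$

Then (L2) holds, and $w=w_1\#_1\cdots w_I\#_I$ is well-formed. Condition (a) holds by (2) and (8). Lemma 3 shows that $[w]_\nu$ is integral at every $p_i$.

*The remaining valuations.* Put $k_s=-v_s([w]_\nu)$. We check the other conditions of $\mathcal L$ by finding the unique term of least valuation at each prime.

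At $r$ and $r_a$, it is the start term, which gives (L1). At $q_i$, it is the term of $\#_i$, which gives (L3). At $o$, it is the term of the block's first $\mathsf m$, because every earlier term is followed by at least one $\mathsf x$ of that block. This gives (L4).

Now let $s=s_{j,a}$. Give the suffix of the block after $\mathsf t_{j'}$ the *index* $j'$. Give index 0 to all suffixes of (8), including the empty one, and index $K$ to the whole block. A suffix of index $j'$ contains $j'T+O(1)$ copies of each of $\mathsf g$ and $\mathsf x$, $(j')^6T+O(1)$ copies of $\mathsf y$, and $O(1)$ other letters. The value of $\varphi_{j,a}$ on it is

$$T\Bigl(H\bigl((j')^6-6j^5j'\bigr)-\zeta_{j'}\Bigr)+O(1),\qquad0\le\zeta_{j'}\le K^6.$$

On the integers, $z\mapsto z^6-6j^5z$ has its unique minimum at $z=j$, and every other value is larger by at least 1. Since $H=K^6+1$, the value of $\varphi_{j,a}$ at index $j$ is smaller than at every other index by at least $T-O(1)$.

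The valuations of the constants do not depend on $T$. For large $T$, the term of $\mathsf t_j$ is therefore the unique term of least valuation in (4). Comparison with indices 0 and $K$ shows that its valuation is below both 0 and $K\varphi_{j,a}(\ell)$. This gives $k_s\ge1$ and (L5). Hence $w$ is a certificate. ∎

### 4.5 Reaching a Single Target

*Proof of Theorem 2.* By (F3), write $L=\mathcal B+\mathcal C^*$. Every vector in $\mathcal B$ has positive entries. For $k\in\mathbb N^S$, write $\langle k\rangle=\prod_{s\in S}s^{k_s}$.

Choose $\eta\ge1$ with $3^\eta>\langle k\rangle$ for all $k\in\mathcal B$, and put

$$Q=3^{\eta+1}\pi\prod_{s\in S}s,\qquad\xi_*=1/Q.$$

By the Chinese remainder theorem, there is a finite set $\mathcal U$ of positive integers coprime to $2Q\prod_ip_i$ that contains 1 and represents every unit modulo $Q$. Choose $\theta\ge1$ with $2^\theta>\iota\langle k\rangle$ for all $\iota\in\mathcal U$ and $k\in\mathcal C\cup\{0\}$.

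Let $\mathcal F$ consist of the maps in $A$, the *exit maps*

$$\xi\mapsto\frac{\langle k-\mathbf 1\rangle}{3^\eta}\,\xi+\frac1{2\pi}\qquad(k\in\mathcal B),$$

and the *clearing maps*

$$\xi\mapsto\frac{\iota\langle k\rangle\,\xi+z}{2^\theta}\qquad(\iota\in\mathcal U,\ k\in\mathcal C\cup\{0\},\ z\in\mathbb Z,\ |z|\le2^{\theta+2}).$$

All are contractions, and none depends on $\nu$. By Lemma 4, it suffices to show that $1/Q$ is reachable from $\xi_\nu$ exactly when $\nu$ has a certificate.

*From a certificate to the target.* Let $w$ be a certificate. Maps in $A$ preserve the valuation $-1$ at 2 and at 3, and they preserve $\pi$-integrality. So the denominator of $[w]_\nu$ is $6\langle k\rangle$, where $k=k^0+k^1+\dots+k^t$ with $k^0\in\mathcal B$ and $k^1,\dots,k^t\in\mathcal C$.

Apply the exit map for $k^0$. Its two summands both have 2-adic valuation $-1$, so their sum is 2-integral. The new denominator is $Q\langle k-k^0\rangle$.

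Next apply clearing maps for $k^1,\dots,k^t$ with $\iota=1$. Each time, choose $0\le z<2^\theta$ so that the denominator stays odd. The denominator is then exactly $Q$. Continue in the same way with the zero vector. Each such step keeps the denominator and satisfies $|\xi'|\le|\xi|/2+1$, so eventually $|\xi|\le3$.

Now $Q\xi$ is an integer coprime to $Q$. Choose $\iota\in\mathcal U$ with $\iota Q\xi\equiv2^\theta\pmod Q$. Then $z=2^\theta/Q-\iota\xi$ is an integer with $|z|\le2^{\theta+2}$. The clearing map with these $\iota,z$ and $k=0$ sends $\xi$ to $1/Q$.

*From the target to a certificate.* Consider any word over $\mathcal F$ that sends $\xi_\nu$ to $1/Q$. Three primes determine its shape.

1. The 3-adic valuation starts at $-1$. Each exit map lowers it by $\eta$, and all other maps preserve a negative valuation. It ends at $-\eta-1$, so exactly one exit map occurs.
2. Suppose a clearing map precedes the exit. The first such map is applied at 2-adic valuation $-1$ and produces valuation at most $-2$. Every map in $\mathcal F$ preserves the condition $v_2\le-2$. This contradicts $v_2(1/Q)=0$.
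3. The value is $\pi$-integral before the exit and has $\pi$-adic valuation $-1$ just after it. Clearing maps preserve this valuation. A later map from $A$ would make the value $\pi$-integral, and it would remain so. This contradicts $v_\pi(1/Q)=-1$.

The word therefore consists of some $w\in A^*$, an exit map for some $k^0\in\mathcal B$, and clearing maps for some $k^1,\dots,k^t\in\mathcal C\cup\{0\}$.

Let $s\in S$. The maps after $w$ have $s$-integral slopes and constants, and the target is not $s$-integral. So every value from $[w]_\nu$ onwards has negative valuation, and each step adds the valuation of its slope. Hence

$$v_s([w]_\nu)+(k^0_s-1)+k^1_s+\dots+k^t_s=-1.$$

This gives $(-v_s([w]_\nu))_{s\in S}\in L$. Finally, at each $p_i$ the maps after $w$ have unit slopes and integral constants, and the target is integral. So $[w]_\nu$ is $p_i$-integral, and $w$ is a certificate. ∎

## 5 A Decidable Case

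The context-free BAT of Theorem 1 lets nature decide whether $h$ is written at all. Overwriting SSAs remove this possibility.

A *threshold condition* is a Boolean combination of comparisons between a rational number and the degree of belief in a formula $\phi$. Here $\phi$ is a Boolean combination of equations between fluents and rationals.

**Theorem 3.** *Consider belief programs without sensing that have a satisfiable initial theory, overwriting SSAs and context-free LAs. Assume that likelihoods, written values, the initial belief distribution and probability bounds are given explicitly by rationals. Assume also that all tests and all atoms of the property are threshold conditions. Then verification is decidable, including for properties with unbounded until and nested probability operators.*

*Proof.* A primitive program writes a fixed set of fluents, with values drawn independently of the state. Suppose it occurs twice in a sequence. No effect or likelihood reads the values written by the earlier occurrence, and the later occurrence overwrites the same fluents. Deleting the earlier occurrence therefore leaves the final belief distribution unchanged. Every reachable distribution thus results from a sequence without repetitions. There are finitely many such distributions, and we can compute them.

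There are also finitely many remaining programs, namely the nodes of the characteristic graph (Claßen and Lakemeyer 2008). Map each configuration to the pair formed by its KB, including the reserved fluents, and its remaining program. This pair effectively determines the truth of threshold conditions, the available moves, and the pair reached by each move. None of these depends on the model or on nature's outcome. We can therefore compute the finite graph of reachable pairs.

A proper policy is determined by its choices on finitely many KBs, so we can list all proper policies. Under each of them, the sequence of pairs from a given pair is deterministic and ultimately periodic. Once the state subformulas of a path formula have been evaluated, its probability is 0 or 1 and can be read from this sequence. We evaluate the property from the innermost subformulas outwards, checking every proper policy at each probability operator. ∎

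## 6 Related Work

The closest work is that of Liu and Lakemeyer (2022; 2025), whose framework we use. Theorem 1 implies both undecidability theorems of the 2022 paper, within its own normal forms. Representing an automaton's distribution as a belief, and moving state dependence between likelihoods and effects, are ideas from that paper. Madani, Hanks and Condon (2003) had used probabilistic automata in a similar way for planning.

For probabilistic automata, Rote (2024b) proves that cutpoint emptiness is undecidable with seven states and fixed matrices, the start distribution being the only input. Corollary 1 has the same form of input, but concerns equality with the cutpoint. The classical undecidability proof for equality goes back to Nasu and Honda (1969); see Rote (2024a). It encodes Post's correspondence problem by comparing two two-state automata, and it can be adapted to row 3a of Table 1 with two Boolean fluents. It needs a separate number for each side of the correspondence, whereas Theorem 1 uses a single number.

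Theorem 2 can be read as a finite-word target discounted-sum problem in which each letter has its own discount factor. With one common factor, the problem is decidable even under regular constraints (Boker, Henzinger and Otop 2015). Boker and Hefetz (2025) obtain undecidability with several factors for a different question, the containment of nondeterministic automata. Over the integers, one-dimensional affine reachability is decidable (Finkel, Göller and Haase 2013), and its stateless form is PSPACE-complete (Tang, Zhang and Xia 2027). We know of no published undecidability result for freely composed rational contractions of the line.

Several ingredients of our proofs have precedents:

- Bournez, Kurganskyy and Potapov (2018) use $p$-adic valuations to find decidable cases of one-dimensional reachability.
- The clearing maps follow the digit algorithm for rational bases of Akiyama, Frougny and Sakarovitch (2008).
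- Describing equally spaced marks by a geometric series is standard in Diophantine encodings (Jones and Matiyasevich 1984).
- Equation (5) uses the classical form $z_0^4+pz_1^4+p^2z_2^4+p^3z_3^4$, which has no nontrivial $p$-adic zero.
- The deletion argument in Theorem 3 is the defining law of left regular bands, familiar from random walks on semigroups (Brown 2000).

## 7 Conclusion

With context-free likelihoods and context-free effects in Reiter's sense, verification is undecidable for one Boolean fluent and a fixed test-free program. With overwriting effects, it is decidable under the assumptions of Theorem 3.

The negative result depends on an exact degree of belief. For the loop of Theorem 1, each command moves the belief towards a fixed point. Some reachable belief therefore exceeds a given threshold exactly when the initial belief or one of these fixed points does, which is easy to check.

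Two questions remain. Our list of commands is very large, and we do not know whether two commands suffice. We also use nondeterministic choice, which leaves open the case of deterministic programs with one Boolean fluent and threshold tests.
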